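\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate,xspace,url}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Sk}{\mathrm{Sk}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\fsketch}{{\tt FSketch}\xspace}
\newcommand{\xsketch}{{\tt XSketch}\xspace}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}

\begin{document}

\title{Linear Sketches Are Not Optimal\\ for Categorical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Two categorical vectors are compared through the set of attributes on which they disagree. The usual way to compress them for such comparisons is to apply a random linear map modulo a prime. This work asks whether anything is lost by doing so. Kannan, Mossel, Sanyal and Yaroslavtsev conjectured that for binary attributes essentially nothing is: for every XOR function, linear sketches over $\F_2$ should match the best randomised one-way protocol up to polylogarithmic factors. We disprove the conjecture, and its analogue for every prime $p$, by an exponential margin. We give an explicit total function on $n$ attributes that can be evaluated from two sketches of $O(\log n)$ bits, although every linear sketch over $\F_p$ needs dimension $n^{1/2-\epsilon}$. A second function has sketches of polylogarithmic size and needs linear dimension $n^{1-\epsilon}$. A gap between polylogarithmic and polynomial remains when the linear measurements are taken in any constant number of adaptive rounds. The separation is tight in two respects: the gap is never more than exponential, and it is only polynomial once the data are split among three parties instead of two.
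\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

The values of a categorical attribute have no order and no magnitude. When two data points $x$ and $y$ with $n$ such attributes are compared, the information that does not depend on the names of the categories is their {\em mismatch pattern}, the binary vector that marks the attributes $i$ with $x_i\ne y_i$. The Hamming distance is one function of this pattern. The Hamming distance on a chosen subset of the attributes is another.

Let $p$ be a prime and label the categories by $\{0,\ldots,p-1\}=\F_p$. The mismatch pattern is then the support of $x-y$, so every yes/no query about it has the form $f(x-y)$ for some $f:\F_p^n\to\{0,1\}$. This suggests a way to reduce the dimension. Draw a random matrix $L$ over $\F_p$, store $Lx$ in place of $x$, and answer the query from $Lx-Ly=L(x-y)$. The \fsketch algorithm of Bera, Pratap and Verma~\cite{BPV} for the Hamming distance has this form. Such {\em linear sketches} are themselves categorical vectors, can be built in one pass, and are easy to update.

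To ask whether they are also the shortest sketches, we compare the following quantities. In each of them the random choices are shared and free, and the answer must be correct with probability at least $2/3$ on every input.
\begin{enumerate}
\item $\Sk(f)$ is the least $b$ for which there is a random map $\phi:\F_p^n\to\{0,1\}^b$ such that $f(x-y)$ can be recovered from $\phi(x)$ and $\phi(y)$.
\item $R^{\to}(f)$, the one-way communication cost, is the least such $b$ when the decoder sees $\phi(x)$ and all of $y$.
\item $\Lin(f)$ is the least $k$ for which there is a random linear map $L:\F_p^n\to\F_p^k$ such that $f(s)$ can be recovered from $Ls$.
\end{enumerate}
Clearly
\[
R^{\to}(f)\le \Sk(f)\le \lceil\log_2p\rceil\,\Lin(f).
\]
Showing the linear decoder both $Lx$ and $Ly$ would not change $\Lin(f)$, since from $Ls$ one can form the pair $(Ls,L0)$.

{\bf Problem statement:} Is $\Lin(f)$ always close to the size of the best unrestricted sketch? For $p=2$ the queries $f(x-y)$ are the XOR functions, and they are exactly the functions of the mismatch pattern. Kannan, Mossel, Sanyal and Yaroslavtsev~\cite{KMSY} conjectured that in this case $\Lin(f)$ and $R^{\to}(f)$ agree up to polylogarithmic factors for every $f$. We call this the {\em linear sketching conjecture}.

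\subsection{Challenges in the existing approaches}

A good deal of evidence supports the conjecture. Its deterministic version holds with equality for every total function~\cite{MO}. Its distributional version holds for uniformly distributed inputs, up to constant factors and a change in the error~\cite{KMSY}. Its multi-party version holds when the input is the sum of the vectors of a sufficiently large multiple of $n$ players~\cite{HLY}. A counterexample therefore has to use randomness, a non-uniform input distribution, and the fact that there are few players.

It also needs a lower bound of an unusual kind. Lower bounds for linear sketches are most often derived from communication complexity. Such bounds apply equally to $R^{\to}$, so they cannot separate the two quantities.

\subsection{Overview of results}

Throughout, $p$ is a fixed prime. Implied constants may depend on $p$ and on the fixed parameters $t$, $r$ and $\epsilon$.

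{\bf An exponential separation:} Our main result shows that the conjecture fails, even against sketches that are computed separately from $x$ and $y$.

\begin{thm}\label{thm:main}
Let $t\ge1$ be an integer and let $\epsilon>0$. For infinitely many $n$ there is an explicit total function $f:\F_p^n\to\{0,1\}$, depending only on the support of its argument, such that
\[
\Sk(f)=O(\log^t n)\quad\text{and}\quad \Lin(f)\ge n^{\frac{t}{t+1}-\epsilon}.
\]
The sketch has one-sided error.
\end{thm}

For $t=1$ this is $O(\log n)$ against $n^{1/2-\epsilon}$. For large $t$, linear sketches give almost no reduction of the dimension, while polylogarithmically many bits suffice.

The idea is as follows. The statement $x_i\ne y_i$ has the same meaning modulo $p$ as modulo any larger prime $q$. Two parties can therefore work in $\F_q$ although their data live in $\F_p$. We choose a query that is governed by a pattern of zeros having low rank over $\F_q$ and high rank over $\F_p$. We call the resulting sketch \xsketch.

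{\bf Adaptive measurements:} Let $\Lin^r(f)$ be the least total number of linear forms in $s$ that a randomised algorithm must evaluate to compute $f(s)$ in $r$ rounds. The forms of each round may depend on all earlier answers, so $\Lin^1=\Lin$. No fixed number of rounds repairs the conjecture.

\begin{thm}\label{thm:rounds}
Let $r\ge1$. For infinitely many $n$ there is an explicit total function $f:\F_p^n\to\{0,1\}$, depending only on the support of its argument, such that
\[
\Sk(f)=O(\log^r n\,\log\log n)\quad\text{and}\quad \Lin^r(f)\ge n^{1/(3r)}.
\]
\end{thm}

{\bf Limits of the separation:} Suppose that three players hold $x,y,z\in\F_p^n$. The first and then the second broadcast one message each, and the third outputs $f(x+y+z)$. Let $R_3^{\to}(f)$ be the least total length of the two messages.

\begin{thm}\label{thm:limits}
For every $f:\F_p^n\to\{0,1\}$,
\begin{enumerate}[(a)]
\item $\Lin(f)=O\big(2^{R^{\to}(f)}\big)$, and
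\item $\Lin(f)=O\big((1+R_3^{\to}(f))^4\big)$.
\end{enumerate}
\end{thm}

By (a), the sketch size in the case $t=1$ of Theorem~\ref{thm:main} is optimal up to a constant factor. By (b), a superpolynomial gap occurs only with two players. Both parts are short applications of known tools, namely Fourier sampling and almost-periodicity. From (b) we deduce that {\em every} sketch built in a single pass with small memory can be exponentially worse than an unrestricted one (Corollary~\ref{cor:pass}). This covers linear sketches with any modulus and any encoding of the individual attributes.

\subsection{Organisation of the paper}

Section~\ref{sec:related} describes earlier work and the ideas that we take from it. Section~\ref{sec:main} defines the queries and \xsketch, and proves Theorems~\ref{thm:main} and~\ref{thm:rounds}. Section~\ref{sec:conclusion} states what remains open. Theorem~\ref{thm:limits} is proved in the Appendix.

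\section{Related work}\label{sec:related}

{\bf Optimality of linear sketches:} Li, Nguyen and Woodruff~\cite{LNW} showed that a turnstile streaming algorithm that is correct on extremely long streams can be replaced by a linear sketch. Hosseini, Lovett and Yaroslavtsev~\cite{HLY} proved such a statement for modular updates and streams of quadratic length, through the multi-party problem mentioned above. Kallaugher and Price~\cite{KP} separated streaming algorithms from linear sketches on restricted classes of streams. Their separation concerns the streaming model and does not decide the two-party question. Besides the uniform case, Kannan et al.~\cite{KMSY} obtained positive results for several classes of functions, including low-degree polynomials and functions with a sparse Fourier spectrum. To our knowledge their conjecture has remained open.

{\bf XOR functions:} Montanaro and Osborne~\cite{MO} proved the deterministic equality for total functions. Podolskii and Sluch~\cite{PS} showed that it can fail exponentially for partial functions. Theirs is the closest earlier separation that we know of. It is a statement about deterministic sketches under a promise, whereas our functions are total and our lower bounds hold for randomised sketches. Hatami, Hosseini and Lovett~\cite{HHL} proved that deterministic interactive protocols for total XOR functions can be simulated by parity decision trees with polynomial overhead. Theorem~\ref{thm:rounds} shows that a randomised analogue cannot keep the number of rounds bounded. G\"o\"os, Harms, Imbach and Sokolov~\cite{GHIS} also test mismatches in a field of another characteristic, in order to bound the sign-rank of Hamming distance problems.

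{\bf Ranks in two characteristics:} The matrices in Lemma~\ref{lem:matrices} come from the intersection theorems of Frankl and Wilson~\cite{FW}. Bounding a rank through an entrywise product that is diagonal is a standard argument, related to the bound of Haemers~\cite{Haemers}. Alon~\cite{Alon} played two characteristics against each other for the Shannon capacity, and Lubetzky and Stav~\cite{LS} did so to show that non-linear index codes can beat linear ones. We use these ideas. Our contribution is to realise the gap in a total function of $x-y$, and to extend the lower bound to randomised and adaptive measurements. Random multipliers modulo a prime are the usual fingerprinting device, as in \fsketch~\cite{BPV}.

\begin{table}[h]
\centering
\caption{Notations}\label{tab:notations}
\begin{tabular}{lc}
\hline
prime of the data, prime of the sketch & $p$, $q$\\
family of all $w$-subsets of $[d]$, its size & $\cF$, $m$\\
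matrix over $\F_q$, bound on its rank & $M$, $D$\\
matrix over $\F_p$, bound on its rank & $N$, $\rho$\\
\hline
attributes selected by $A\in\cF$ & $S_A$\\
query of depth $j$, its number of attributes & $f_j$, $n_j$\\
number of linear forms & $k$\\
\hline
\end{tabular}
\end{table}

\section{Sketching in another characteristic}\label{sec:main}

Fix integers $t\ge1$ and $C\ge2$, and a prime $q>\max(p,t)$. Let $Q\ge p$ be a power of $p$; this is the parameter that grows. Put
\[
w=(t+1)Q-1,\qquad d=Cw,
\]
and let $\cF$ be the family of all $w$-element subsets of $[d]=\{1,\ldots,d\}$. Further, put
\[
m=\binom dw,\qquad D=(d+1)^t,\qquad \rho=\binom d{Q-1}.
\]
Table~\ref{tab:notations} collects the notation.

\subsection{The queries}

For $A,B\in\cF$ define
\begin{align*}
M_{AB}&=\prod_{i=1}^t\big(|A\cap B|+1-iQ\big)\bmod q,\\
N_{AB}&=\binom{|A\cap B|}{Q-1}\bmod p.
\end{align*}

\begin{lem}\label{lem:matrices}
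These matrices have the following properties.
\begin{enumerate}[(a)]
\item $M_{AA}\ne0$ and $N_{AA}\neq0$ for every $A$.
\item If $A\ne B$, then $M_{AB}=0$ or $N_{AB}=0$.
\item There are vectors $u_A,v_B\in\F_q^D$ with $M_{AB}=\langle u_A,v_B\rangle$.
\item The rank of $N$ over $\F_p$ is at most $\rho$.
\end{enumerate}
\end{lem}

\begin{proof}
All base-$p$ digits of $Q-1$ equal $p-1$. By Lucas' theorem, $\binom h{Q-1}\bmod p$ is therefore $1$ if $Q$ divides $h+1$, and $0$ otherwise.

For (a), note that $w+1=(t+1)Q$. Hence $N_{AA}=1$ and $M_{AA}=t!\,Q^t$. The latter is non-zero modulo $q$ because $q>\max(p,t)$.

For (b), let $A\ne B$ and $N_{AB}\ne0$. Then $|A\cap B|+1$ is a positive multiple of $Q$ smaller than $(t+1)Q$. So one factor of $M_{AB}$ vanishes.

For (c), write $1_A\in\F_q^d$ for the indicator vector of $A$, and take
\[
u_A=\bigotimes_{i=1}^t(1_A,\,1-iQ),\qquad v_B=(1_B,\,1)^{\otimes t}.
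\]

For (d), $N_{AB}$ counts modulo $p$ the $(Q-1)$-subsets of $[d]$ that lie in both $A$ and $B$. Thus $N$ is a sum of $\rho$ matrices of rank one.
\end{proof}

Let $S_A=\{B\in\cF:M_{AB}\ne0\}$. By Lemma~\ref{lem:matrices}(a), $A\in S_A$.

In our basic query a data point has $d$ {\em header} attributes and $m$ {\em body} attributes, one for each $B\in\cF$. The mismatches in the header name a set $A$. The query asks whether the two bodies have a non-zero Hamming distance on $S_A$. For Theorem~\ref{thm:rounds} we nest this construction.

\begin{defi}\label{def:query}
Let $n_0=1$, and let $g_0:\{0,1\}\to\{0,1\}$ be the identity. For $j\ge1$ let $n_j=d+m\,n_{j-1}$. Write a point of $\{0,1\}^{n_j}$ as $(a,(z_B)_{B\in\cF})$, where $a$ has length $d$ and each block $z_B$ has length $n_{j-1}$. Let $A$ be the support of $a$, and set
\[
g_j\big(a,(z_B)_B\big)=
\begin{cases}
g_{j-1}\big(\bigvee_{B\in S_A}z_B\big),&\text{if }A\in\cF,\\
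0,&\text{otherwise},
\end{cases}
\]
where the disjunction is coordinatewise. For $s\in\F_p^{n_j}$, let $f_j(s)$ be the value of $g_j$ at the indicator vector of the support of $s$.
\end{defi}

Each $f_j$ is total, and $f_1$ is the basic query.

\subsection{\xsketch construction}

Algorithm~\ref{alg:x} gives the sketch for $f_1$. The labels $x_B\in\{0,\ldots,p-1\}$ are read as integers and reduced modulo $q$. This is the step that is not linear over $\F_p$.

\begin{algorithm}
\caption{\xsketch for the query $f_1$}\label{alg:x}
\begin{algorithmic}[1]
\Procedure{Initialise}{}
\State Choose independent uniform $\theta_B\in\F_q$ for $B\in\cF$
\EndProcedure
\Procedure{Sketch}{$x$}
\State $\psi(x)=\sum_{B\in\cF}\theta_B\,x_B\,v_B\in\F_q^D$
\State \Return $\phi(x)=(\text{header of }x,\ \psi(x))$
\EndProcedure
\Procedure{Answer}{$\phi(x),\phi(y)$}
\State $A=$ set of positions where the headers differ
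\If{$A\in\cF$ and $\langle u_A,\psi(x)-\psi(y)\rangle\ne0$}
\State \Return $1$
\EndIf
\State \Return $0$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Answering the queries}

\begin{lem}\label{lem:upper}
Algorithm~\ref{alg:x} is always correct when $f_1(x-y)=0$. It is correct with probability $1-1/q\ge2/3$ when $f_1(x-y)=1$. Hence $\Sk(f_1)=O(D)$.
\end{lem}

\begin{proof}
The set $A$ is recovered exactly, so we may assume that $A\in\cF$. By Lemma~\ref{lem:matrices}(c),
\begin{equation}\label{eq:test}
\langle u_A,\psi(x)-\psi(y)\rangle=\sum_{B\in\cF}\theta_B\,(x_B-y_B)\,M_{AB}.
\end{equation}
As an integer, $|x_B-y_B|<p<q$. So the coefficient of $\theta_B$ is non-zero in $\F_q$ exactly when $x_B\ne y_B$ and $B\in S_A$. If $f_1(x-y)=0$, all the coefficients vanish. Otherwise at least one does not, and the sum is uniform in $\F_q$. The sketch has $d\lceil\log_2p\rceil+D\lceil\log_2q\rceil=O(D)$ bits.
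\end{proof}

The nested queries are handled by tensor products.

\begin{lem}\label{lem:upper-r}
For fixed $r$, $\Sk(f_r)=O(D^r\log d)$.
\end{lem}

\begin{proof}
Unrolling Definition~\ref{def:query} splits the attributes into $rd+1$ groups. For $0\le j<r$ and $i\in[d]$, the group $(j,i)$ consists of the $i$-th header attributes at depth $j$, and is indexed by $\cF^j$. The last group consists of the attributes at depth $r$, and is indexed by $\cF^r$.

The value $f_r(x-y)$ is obtained as follows. For $j=0,\ldots,r-1$, let $A_{j+1}$ be the set of those $i$ for which the group $(j,i)$ has a mismatch at an index in $S_{A_1}\times\cdots\times S_{A_j}$. If $A_{j+1}\notin\cF$, stop with the value $0$. If this never happens, the value is $1$ exactly when the last group has a mismatch in $S_{A_1}\times\cdots\times S_{A_r}$.

For a group indexed by $\cF^j$, the sketch stores $R$ independent copies of
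\[
\sum_{\mathbf B=(B_1,\ldots,B_j)}\theta_{\mathbf B}\,x_{\mathbf B}\;v_{B_1}\otimes\cdots\otimes v_{B_j}\in\F_q^{D^j},
\]
where the $\theta_{\mathbf B}$ are independent and uniform in $\F_q$. The decoder subtracts the copies for $y$ from those for $x$, and pairs each difference with $u_{A_1}\otimes\cdots\otimes u_{A_j}$. This gives the sum~\eqref{eq:test} with $\prod_l M_{A_lB_l}$ in place of $M_{AB}$. That product is non-zero exactly on $S_{A_1}\times\cdots\times S_{A_j}$. As in Lemma~\ref{lem:upper}, each of the mismatch tests above can thus be performed with error at most $q^{-R}$.

The correct sequence of tests is determined by $x$ and $y$, and has at most $rd+1$ members. If all of them succeed, the decoder follows this sequence and answers correctly. So it is enough to take $R=\lceil\log_q(3(rd+1))\rceil$. Since $d\le D$, the sketch has at most $R(r+1)D^r$ symbols of $\F_q$.
\end{proof}

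\subsection{Analysis of linear sketches}

A linear sketch has to detect a mismatch at the attribute $A$ while the attributes outside $S_A$ carry arbitrary noise. We show that it can do so for only a few $A$.

Consider linear maps $L_B:\F_p^{\ell}\to\F_p^{k}$, one for each $B\in\cF$, where $\ell$ is arbitrary. Put
\[
U_A=\sum_{B\notin S_A}\im L_B ,
\]
and call $A$ {\em exposed} if $\im L_A\not\subseteq U_A$.

\begin{lem}\label{lem:exposed}
At most $2k\rho$ members of $\cF$ are exposed.
\end{lem}

\begin{proof}
For each exposed $A$ choose a linear form $\lambda_A$ on $\F_p^k$ that vanishes on $U_A$ but not on $\im L_A$. For a uniform $\xi\in\F_p^\ell$ we have $\lambda_A(L_A\xi)\ne0$ with probability $1-1/p\ge1/2$. We can therefore fix $\xi$ so that the set $\mathcal E$ of exposed $A$ with $\lambda_A(L_A\xi)\neq0$ contains at least half of all exposed sets.

Define $T_{AB}=\lambda_A(L_B\xi)$ for $A,B\in\mathcal E$. This matrix has rank at most $k$ and no zeros on its diagonal. Consider the entrywise product $T\circ N$ on $\mathcal E\times\mathcal E$. Its diagonal entries are non-zero by Lemma~\ref{lem:matrices}(a). Now let $A\ne B$. If $B\notin S_A$, then $L_B\xi\in U_A$, and so $T_{AB}=0$. If $B\in S_A$, then $N_{AB}=0$ by Lemma~\ref{lem:matrices}(b). Hence $T\circ N$ is an invertible diagonal matrix.

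The entrywise product of two matrices is a submatrix of their Kronecker product. Thus, over $\F_p$,
\[
|\mathcal E|=\rank(T\circ N)\le\rank T\cdot\rank N\le k\rho. \qedhere
\]
\end{proof}

We next define the hard distributions $\mu_j$ on $\F_p^{n_j}$. Let $\mu_0$ be uniform on $\{0,1\}$. To draw $s=(a,(z_B)_B)$ from $\mu_j$, choose $A\in\cF$ uniformly and set $a=1_A$. Then, independently,
\begin{itemize}
\item draw $z_A$ from $\mu_{j-1}$,
\item draw $z_B$ uniformly from $\F_p^{n_{j-1}}$ for each $B\notin S_A$, and
\item set $z_B=0$ for each $B\in S_A\setminus\{A\}$.
\end{itemize}
By Definition~\ref{def:query}, every such $s$ satisfies $f_j(s)=f_{j-1}(z_A)$.

\begin{lem}\label{lem:lower}
An algorithm that evaluates at most $k$ linear forms in $r$ rounds computes $f_r$ on $\mu_r$ with probability at most
\[
\frac12+\frac{2rk\rho}{m}.
\]
In particular, $\Lin^r(f_r)\ge m/(12r\rho)$.
\end{lem}

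\begin{proof}
Let $\alpha_j$ be the best success probability for $f_j$ on $\mu_j$ among algorithms that evaluate at most $k$ forms in $j$ rounds. By averaging, it is the same for randomised and for deterministic algorithms. Clearly $\alpha_0=1/2$. We prove that
\begin{equation}\label{eq:step}
\alpha_j\le\alpha_{j-1}+2k\rho/m\qquad(j\ge1).
\end{equation}

Take an optimal deterministic $j$-round algorithm. The answers in its first round form a vector
\[
Y=L_0a+\sum_{B\in\cF}L_Bz_B
\]
of length at most $k$, where $L_0$ and the $L_B$ are fixed linear maps. By Lemma~\ref{lem:exposed}, the random set $A$ is exposed with probability at most $2k\rho/m$. So it suffices to fix a set $A$ that is not exposed, and to show that the conditional success probability is at most $\alpha_{j-1}$.

Write $\zeta=z_A$ and $\eta=(z_B)_{B\notin S_A}$, and put $K\eta=\sum_{B\notin S_A}L_Bz_B$. Then
\[
Y=L_0a+L_A\zeta+K\eta .
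\]
Here $K\eta$ is uniform on $U_A$ and independent of $\zeta$, while $L_A\zeta\in U_A$. Hence $Y$ is uniform on $L_0a+U_A$ and independent of $\zeta$. If $j=1$, the output is a function of $Y$, and it is correct with probability $1/2=\alpha_0$.

If $j\ge2$, we construct a $(j-1)$-round algorithm that has access only to $\zeta$.
\begin{enumerate}
\item Draw $Y$ uniformly from $L_0a+U_A$, without evaluating any form. This $Y$ determines the second-round forms of the original algorithm.
\item In a single round, evaluate at $\zeta$ the restrictions to block $A$ of all the first-round and second-round forms. In particular, this reveals $L_A\zeta$.
\item Draw $\eta$ uniformly among the solutions of
\[
K\eta=Y-L_0a-L_A\zeta.
\]
Solutions exist because the right-hand side lies in $U_A=\im K$.
\item All of $s$ except $\zeta$ is now known. Compute the second-round answers and continue to run the original algorithm. Each later form in $s$ costs one form in $\zeta$.
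\end{enumerate}
For every $\zeta$, the right-hand side in step 3 is uniform on $\im K$. Thus $\eta$ is uniform and independent of $\zeta$, and $Y$ is the true first-round answer on the resulting $s$. The simulated run therefore has the distribution of the original run conditioned on $A$. It uses at most $k$ forms and $j-1$ rounds. Since $f_j(s)=f_{j-1}(\zeta)$, it succeeds with probability at most $\alpha_{j-1}$. This proves~\eqref{eq:step}.

Summing~\eqref{eq:step} over $j$ gives the first claim. An algorithm that succeeds with probability $2/3$ on every input also does so on $\mu_r$, which requires $2rk\rho/m\ge1/6$.
\end{proof}

\subsection{Complexity analysis}

It remains to express the bounds in terms of the number of attributes.

\begin{lem}\label{lem:parameters}
Given $t$ and $\epsilon>0$, the constant $C$ can be chosen so that, for all $Q$,
\[
d\le C\log_2m,\qquad m/\rho\ge m^{\frac t{t+1}-\frac\epsilon2},
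\]
and $m\le n_r\le(2m)^r$ for every $r\ge1$.
\end{lem}

\begin{proof}
We have $m\ge(d/w)^w=C^w\ge2^w$, which gives the bound on $d$. The function $u\mapsto(ed/u)^u$ increases on $(0,d]$, and $1\le Q-1\le w/(t+1)$. Hence
\[
\rho\le\Big(\frac{ed}{Q-1}\Big)^{Q-1}\le\big(eC(t+1)\big)^{w/(t+1)}.
\]
It follows that
\[
\frac{\log\rho}{\log m}\le\frac1{t+1}\Big(1+\frac{\log(e(t+1))}{\log C}\Big),
\]
which is at most $\frac1{t+1}+\frac\epsilon2$ once $C$ is large. Finally, $d\le m$ gives $m\,n_{j-1}\le n_j\le2m\,n_{j-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\epsilon<1/2$. Take $f=f_1$ and $n=n_1\le2m$, with $C$ as in Lemma~\ref{lem:parameters}. Lemma~\ref{lem:upper} gives a sketch with one-sided error and $O((d+1)^t)=O(\log^tn)$ bits. Lemma~\ref{lem:lower} gives
\[
\Lin(f)\ge\tfrac1{12}\,m^{\frac t{t+1}-\frac\epsilon2}\ge n^{\frac t{t+1}-\epsilon}
\]
for all large $Q$.
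\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Take $t=1$, $\epsilon=1/10$, $f=f_r$ and $n=n_r$. Then $D=O(\log n)$, so Lemma~\ref{lem:upper-r} gives the upper bound. By Lemmas~\ref{lem:lower} and~\ref{lem:parameters},
\[
\Lin^r(f)\ge m^{0.45}/(12r)\ge(2m)^{1/3}\ge n^{1/(3r)}
\]
for all large $Q$.
\end{proof}

Lemma~\ref{lem:lower} also shows that the lower bounds do not rely on the success probability $2/3$. An advantage $\delta$ over random guessing already needs $\delta m/(2r\rho)$ linear forms.

\subsection{Single-pass sketches and updating}

The vector $\psi(x)$ is linear in the integer labels modulo $q$. One might hope that linear sketches become optimal again if the modulus and the encoding may be chosen to suit the query. We now rule this out.

Call a sketch {\em single-pass with memory $b$} if $\phi(x)$ is the final state of a procedure that reads the attributes in order and keeps $b$ bits between them. The shared random choices are not counted. This includes every sketch of the form $\sum_i\phi_i(x_i)$ with values in an abelian group of order at most $2^b$. In particular, it includes linear sketches of label-encoded or one-hot encoded data modulo any integer. Such sums are what allow a sketch like \fsketch to be updated one attribute at a time.

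\begin{cor}\label{cor:pass}
Let $\epsilon>0$. For infinitely many $n$ there is an explicit $F:\F_p^{2n}\to\{0,1\}$ with $\Sk(F)=(\log n)^{O(1)}$ for which every single-pass sketch needs memory $\Omega(n^{1/4-\epsilon})$.
\end{cor}

\begin{proof}
Take $f$ from Theorem~\ref{thm:main}, with $t$ so large that $\Lin(f)\ge n^{1-4\epsilon}$. Set $F(s,s')=f(s+s')$. Each party can add the two halves of its data point before sketching, so $\Sk(F)\le\Sk(f)$.

Suppose that $\phi$ is a single-pass sketch for $F$ with memory $b$, and let three players hold $x,y,z\in\F_p^n$. The first player runs the procedure on $x$ and broadcasts its state. The second continues on $y$ and broadcasts $\phi(x,y)$. The third computes $\phi(-z,0)$ and decodes
\[
F(x+z,y)=f(x+y+z).
\]
Thus $R_3^{\to}(f)\le2b$, and Theorem~\ref{thm:limits}(b) gives the claim.
\end{proof}

For $p=2$, the query $F$ is again a function of the mismatch pattern.

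\section{Conclusion}\label{sec:conclusion}

Linear sketches over the field of the data can be exponentially longer than the best sketches for comparing two categorical vectors. This refutes the linear sketching conjecture. Neither a constant number of adaptive rounds nor a free choice of modulus makes linear sketches optimal for all queries. With a third party they are optimal up to a polynomial.

Our queries were designed for the separation, and the results do not say that linear sketches are wasteful for the plain Hamming distance. We leave two questions open. The first is whether sketches of $O(\log n)$ bits can coexist with linear dimension $n^{1-o(1)}$. The second is whether linear measurements with an unlimited number of rounds can simulate every randomised protocol for $f(x-y)$ with polynomial overhead. Our examples do not decide this, since $r+1$ rounds of random linear forms recover $A_1,\ldots,A_r$ and then the value of $f_r$.

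\appendices

\section{Proof of Theorem~\ref{thm:limits}}

In both parts it suffices to find, for every distribution $\nu$ on $\F_p^n$, a linear sketch of the stated dimension whose error under $\nu$ is at most $0.35$. The minimax theorem then gives a random linear sketch with this error on every input. The majority of three independent copies has error below $1/3$.

We use the following averaging step twice. Suppose that an event has probability at most $1/3$, and that the sample space is divided into at most $2^c$ parts. The parts of probability below $2^{-c}/100$ have total probability at most $1/100$. Hence on some part of probability at least $2^{-c}/100$, the conditional probability of the event is at most $(1/3)/0.99<0.34$.

\subsection{Two players}

Let $c=R^{\to}(f)$. Draw $s$ from $\nu$, draw $x$ uniformly and independently, and put $y=x-s$. Fix the random choices of the protocol so that its error on this distribution is at most $1/3$. The message depends only on $x$. By the averaging step, there is a message whose set $X$ of inputs has density $\alpha\ge2^{-c}/100$ and whose conditional error is at most $0.34$. Let $h(y)\in\{0,1\}$ be the output on this message, and put
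\[
G(s)=\E_{x\in X}\,h(x-s).
\]
Since $x$ is independent of $s$, we have $\E_\nu|G-f|\le0.34$.

Expand $G=\sum_\gamma\widehat G(\gamma)\chi_\gamma$, where $\chi_\gamma(s)=e^{2\pi i\langle\gamma,s\rangle/p}$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
W:=\sum_\gamma|\widehat G(\gamma)|\le\|\alpha^{-1}1_X\|_2\,\|h\|_2\le\alpha^{-1/2}\le10\cdot2^{c/2},
\]
where the norms refer to the uniform probability measure. If $W=0$, the constant answer $0$ suffices. Otherwise we sample characters, as in~\cite{Grolmusz}. Draw $\gamma_1,\ldots,\gamma_k$ independently with probabilities $|\widehat G(\gamma)|/W$, and set
\[
\widetilde G(s)=\frac Wk\sum_{l=1}^k\frac{\widehat G(\gamma_l)}{|\widehat G(\gamma_l)|}\,\chi_{\gamma_l}(s).
\]
This is a function of the $k$ linear forms $\langle\gamma_l,s\rangle$. It has mean $G(s)$ and variance at most $W^2/k$. For $k=10^6\cdot2^c$ we get $\E|\widetilde G(s)-G(s)|\le0.01$ for every $s$. Output $1$ with probability equal to the real part of $\widetilde G(s)$, clipped to $[0,1]$. The error under $\nu$ is at most $0.35$, which proves (a). \hfill$\square$

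\subsection{Three players}

We use the $L^\infty$ almost-periodicity theorem of Schoen and Sisask, which builds on work of Croot and Sisask~\cite{CS} and Sanders~\cite{Sanders}.

\begin{thm}[{\cite[Theorem~3.2]{SS}}]\label{thm:ap}
For every prime $p$ and every $\delta\in(0,1)$ there is a constant $C_0$ with the following property. Let $X,Y,H\subseteq\F_p^n$ with $|X|,|Y|\ge\alpha p^n$, and let
\[
G(s)=\Pr_{x\in X,\;y\in Y}\,[\,s-x-y\in H\,].
\]
Then there is a subspace $V$ of codimension at most $C_0\log^4(2/\alpha)$ such that $|G(s+v)-G(s)|\le\delta$ for all $s\in\F_p^n$ and all $v\in V$.
\end{thm}

Let $c=R_3^{\to}(f)$. Draw $s$ from $\nu$, draw $x$ and $y$ uniformly and independently, and put $z=s-x-y$. Fix the random choices of the protocol so that its error is at most $1/3$. The two messages divide the pairs $(x,y)$ into at most $2^c$ product sets, and this division does not involve $s$. By the averaging step, one such set $X\times Y$ has density at least $\alpha=2^{-c}/100$ and conditional error at most $0.34$. In particular, $X$ and $Y$ both have density at least $\alpha$.

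Let $H$ be the set of $z$ on which the third player answers $1$ after these messages. The function $G$ of Theorem~\ref{thm:ap} then satisfies $\E_\nu|G-f|\le0.34$. Apply the theorem with $\delta=0.01$. Take the quotient map $s\mapsto s+V$ as the sketch; its dimension is $O((1+c)^4)$. Fix a representative $s_0$ of each coset of $V$, and on that coset output $1$ with probability $G(s_0)$. The error under $\nu$ is at most $0.35$, which proves (b). \hfill$\square$

\end{document}
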